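\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}
\usepackage{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\pf}{\noindent{\it Proof.} }

\begin{document}

\title{\bf On the long-run path forecasts of Poisson dynamic generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Path forecasts from the Poisson dynamic generalized linear model (DGLM) are obtained by feeding simulated counts back into its moment-matching filter. A familiar approximation of this filter is the Poisson-gamma state space model, whose forecasts have a constant mean and collapse to zero. We show that the local level DGLM with exact moment matching behaves very differently. Under a discount factor $\gamma$, its predictive mean is doubly exponential in the horizon $t$. Its predictive distribution splits into an exponential component of order $t$ and an explosive component, on which $\log y_t/\log t$ has a power tail with an explicit index. We determine the weight and the tail of the explosive component within a factor $\exp\{(1-\gamma)^2/(8\gamma)\}$. Under a constant evolution variance, the rescaled log counts converge in finite-dimensional distributions to the positive part of a skew Brownian motion. The probability of a zero count tends to $\sqrt\pi/(\sqrt\pi+\sqrt2)\approx0.556$ for every prior and every variance, although the random walk model being approximated gives $1/2$. Multiplying the evolution variance by $\pi/2$ after each zero removes this long-run bias.
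\end{abstract}

\section{Introduction}

The Poisson dynamic generalized linear model (DGLM) is a standard tool for the sequential forecasting of counts \citep{whm,wh}. Its basic member is the local level model,
\begin{equation}\label{eq:model}
y_t\mid\theta_t\sim\mathrm{Poisson}(\theta_t),\qquad \log\theta_t=\log\theta_{t-1}+\omega_t,
\end{equation}
where $\omega_t$ has mean zero and variance $W_t$. The filter carries only the mean $m_t$ and variance $C_t$ of $\log\theta_t$. At each step it selects the gamma prior with the required log-moments, using the digamma function $\psi$, and updates that prior by conjugacy. The variance $W_t$ is either constant or set by a discount factor $\gamma\in(0,1)$, as $W_t=(1/\gamma-1)C_{t-1}$.

With trend, seasonal and regression components added, the model is used for retail sales \citep{bw} and network flows \citep{cbw}. Joint forecasts over several periods are traditionally simulated. One draws the next count from the one-step predictive distribution, updates the filter as if the draw had been observed, and repeats \citep[Section~2.1]{lcw}. The outcome is called a {\it path forecast}. This article concerns its law at long horizons.

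That law has been studied for an approximation of the filter. If $\psi(a)$ and $\psi'(a)$ are replaced by $\log a$ and $1/a$, the discounted local level DGLM becomes the Poisson-gamma state space (PGSS) model \citep{hf}. \citet{ghh} showed that the paths of such non-negative steady models degenerate. \citet{ia} proved that the PGSS forecast has constant mean and diverging variance, and that $\PP[y_t=0]\to1$. \citet{ajlw} classified extensions of the PGSS model by the behavior of their variances. All of these results rely on a recursion that is linear in the counts, which the DGLM does not have. Instabilities of other kinds are also known. \citet{prp} find infinite multi-step means in log-linear models with lagged counts as regressors, and \citet{qw} find an overshoot of Gaussian point-process filters after a long silence in the data. We know of no earlier limit theorem for the path forecasts of the DGLM.

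We prove that the PGSS model is not a guide to the DGLM at long horizons, and neither is the random walk (\ref{eq:model}). Write
\[
r=\sqrt\gamma,\qquad h=1-r,\qquad \kappa=\frac{h}{\log(1/r)}\in(0,1),\qquad v=\frac{(1-\gamma)^2}{\gamma}.
\]
For the local level DGLM with any initial moments, the results are as follows.
\begin{itemize}
\item Under discounting, $\log\E[y_t]=h\sqrt{C_0}\,\gamma^{-t/2}+O(t)$ (Proposition~\ref{prp:local}).

\item Under discounting, $\PP[y_t=0]\to0$, although almost every path contains arbitrarily long runs of zeros. For $x>1$, the probability $\PP[y_t>t^x]$ is asymptotically within a factor $e^{v/8}$ of $(1-\kappa)x^{-\kappa}$. On the remaining mass, $y_t/t$ is asymptotically exponential with mean $v/2$ (Theorem~\ref{thm:disc}). At $\gamma=0.9$, the factor $e^{v/8}$ is below $1.0014$.

\item Under a constant variance $W$, the rescaled log counts converge in finite-dimensional distributions to the positive part of a skew Brownian motion, and $\PP[y_t=0]\to\sqrt\pi/(\sqrt\pi+\sqrt2)$. Model (\ref{eq:model}) gives $1/2$ for every i.i.d.\ innovation sequence with these moments, so the bias persists however small $W$ is. Using the variance $\pi W/2$ after each zero count restores the correct Brownian limit (Theorem~\ref{thm:skew}).
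\end{itemize}
The limit laws are proved for the local level model only. For a broad class of discounted DGLMs of any dimension, we show that paths are never absorbed at zero and that the mean is at least doubly exponential along a subsequence (Proposition~\ref{prp:general}). All results are asymptotic in the horizon and concern the filter without any numerical cap on its variance.

These effects have a common source. A zero count leaves the gamma shape unchanged, so it does not reduce the variance of $\log\theta_t$. During a run of zeros the shape therefore tends to zero, and the gamma distribution becomes strongly skewed on the log scale.

Section~2 defines the filter, and Section~3 treats the predictive mean. Sections~4 and~5 prove the two theorems.

\section{Preliminary results}

\subsection{The Poisson DGLM}

We follow \citet[Chapter~14]{wh} and \citet{lcw}. The model is specified by non-random vectors $\bF_t\ne0$ and matrices $\bG_t$, by initial moments $(\bmm_0,\bC_0)$, and by variance matrices $\bW_t$ that may depend on $y_{1:(t-1)}$. A path forecast is generated by repeating three steps.
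\begin{itemize}
\item Evolution: set $\bR_t=\bG_t\bC_{t-1}\bG_t'+\bW_t$, $f_t=\bF_t'\bG_t\bmm_{t-1}$ and $q_t=\bF_t'\bR_t\bF_t$.

\item Prediction: solve
\begin{equation}\label{eq:match}
\psi(\alpha_t)-\log\beta_t=f_t,\qquad \psi'(\alpha_t)=q_t.
\end{equation}
Draw $y_t$ from the negative binomial mixture of $\mathrm{Poisson}(\theta)$ over $\theta\sim\mathrm{Gamma}(\alpha_t,\beta_t)$, where $\beta_t$ is the rate.

\item Update: with $a_t=\alpha_t+y_t$ and $b_t=\beta_t+1$, set
\begin{align*}
\bmm_t&=\bG_t\bmm_{t-1}+\bR_t\bF_t\{\psi(a_t)-\log b_t-f_t\}/q_t,\\
\bC_t&=\bR_t-\bR_t\bF_t\bF_t'\bR_t\{q_t-\psi'(a_t)\}/q_t^2.
\end{align*}
\end{itemize}
In the local level model the state is scalar, $\bF_t=\bG_t=1$ and $C_0>0$. Then
\begin{equation}\label{eq:local}
f_t=m_{t-1},\quad q_t=C_{t-1}+W_t,\quad m_t=\psi(a_t)-\log b_t,\quad C_t=\psi'(a_t).
\end{equation}
The last two equations also define $(a_0,b_0)$.

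Throughout, $\PP$ is the law of the path forecast, and $\E_t$ and $\V_t$ are conditional on $y_{1:t}$. We write $x^\pm=\max(\pm x,0)$. The letter $K$ denotes a positive constant that may change between occurrences. This constant, and those implied by $O(\cdot)$ and $\asymp$, are non-random.

\subsection{Basic properties}

The function $\psi$ is increasing, and $\psi'$ decreases from $\infty$ to $0$. We use the standard expansions
\begin{equation}\label{eq:psi}
\begin{gathered}
\psi(a)=-a^{-1}+O(1),\quad \psi'(a)=a^{-2}+O(1),\quad \psi''(a)=-2a^{-3}+O(1)\quad(a\to0),\\
e^{\psi(a)}=a-\tfrac12+O(a^{-1}),\qquad a\psi'(a)\to1\qquad(a\to\infty).
\end{gathered}
\end{equation}
In particular, uniformly in $a>0$,
\begin{equation}\label{eq:global}
\psi(a)=\log(1+a)-\sqrt{\psi'(a)}+O(1).
\end{equation}

\begin{lem}\label{lem:mart}
In the local level model, $m_t$ and $m_t^2+C_t-\sum_{j\le t}W_j$ have conditionally centered increments. Moreover,
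\[
\frac1{\alpha_tb_t}\le\V_{t-1}[m_t]=q_t-\E_{t-1}[C_t]\le q_t\min\Big(1,\frac{\alpha_t}{\beta_t}\Big),\qquad \E_{t-1}[e^{m_t}]\le\frac{\alpha_t}{\beta_t}.
\]
\end{lem}

\pf Condition on $y_{1:(t-1)}$, and let $\theta$ be the gamma variable in the prediction step. Then $\log\theta$ has mean $m_{t-1}$ and variance $q_t$. Given $y_t$, it has mean $m_t$ and variance $C_t$. This proves the identities, and Jensen's inequality gives the last bound. Since $C_t=q_t$ when $y_t=0$, the variance of $m_t$ is at most $q_t$ times the probability that $y_t\ge1$. That probability is at most $\alpha_t/\beta_t$. Finally, $\mathrm{Cov}(m_t,y_t)=\mathrm{Cov}(\log\theta,\theta)=1/\beta_t$, and $y_t$ has variance $\alpha_tb_t/\beta_t^2$. The lower bound follows from the Cauchy--Schwarz inequality. $\square$

\medskip

Under discounting, $q_t=C_{t-1}/\gamma$, and $(a_t,b_t)$ is a time-homogeneous Markov chain with
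\[
\alpha_t=g(a_{t-1}),\qquad \beta_t=k(a_{t-1})b_{t-1}.
\]
Here $g$ is the increasing function defined by $\psi'(g(a))=\psi'(a)/\gamma$, and $k(a)=e^{\psi(g(a))-\psi(a)}$. By (\ref{eq:psi}), both $g(a)/a$ and $k(a)$ tend to $\gamma$ as $a\to\infty$. Let $A=g^{-1}(1)>1$.

\begin{lem}\label{lem:disc}
In the discounted local level model, there is a constant $B$ with $1\le b_t\le B$ for all $t\ge1$. If $a_{t-1}\ge1$, then $\alpha_t\asymp a_{t-1}\asymp e^{m_{t-1}}$ and $\beta_t\asymp1$. If $a_{t-1}\le A$, then
\begin{equation}\label{eq:beta}
\log(1/\beta_t)=h\sqrt{q_t}+O(1).
\end{equation}
\end{lem}

\pf The function $k$ is continuous and less than one, with limits $0$ at zero and $\gamma$ at infinity. Hence $\bar k=\sup k<1$, and we may take $B=\max\{b_0,1/(1-\bar k)\}$. The second assertion follows from (\ref{eq:psi}). For the third, (\ref{eq:global}) gives $-\log k(a_{t-1})=\sqrt{q_t}-\sqrt{\gamma q_t}+O(1)$. $\square$

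\section{Predictive mean}

We begin with a state vector of arbitrary dimension. Let $\bG_{t:1}=\bG_t\cdots\bG_1$ and
\[
Q_t=\gamma^{-t}\,\bF_t'\bG_{t:1}\bC_0\bG_{t:1}'\bF_t.
\]

\begin{prp}\label{prp:general}
Suppose that $\bC_0$ is positive definite and each $\bG_t$ is invertible. Suppose also that, for some $\gamma\in(0,1)$, we always have $\bR_t\succeq\gamma^{-1}\bG_t\bC_{t-1}\bG_t'$, and that $Q_t/t^2\to\infty$. Then almost surely $y_t>0$ infinitely often, and
\[
\limsup_{t\to\infty}\,Q_t^{-1/2}\log\E[y_t]\ge1-\sqrt\gamma.
\]
\end{prp}

\pf Fix a finite history and continue it with zeros. The update preserves positive definiteness, and $\bC_t=\bR_t$ after a zero. Hence $q_t\ge cQ_t\to\infty$ along this path for some $c>0$, with $c=1$ if the history is empty. Put
\[
n_t=\|\bC_t^{-1/2}\bmm_t\|,\qquad x_t=\frac{f_t}{\sqrt{q_t}},\qquad H_t=\frac{\log(1+1/\beta_t)}{\sqrt{q_t}}.
\]
By (\ref{eq:match}) and (\ref{eq:psi}), $\log(1/\beta_t)=\sqrt{q_t}(1+x_t)+O(1)$. Thus $H_t=(1+x_t)^++o(1)$.

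The vector $\mathbf u_t=\bR_t^{-1/2}\bG_t\bmm_{t-1}$ has norm at most $rn_{t-1}$. Its coordinate along the unit vector $\mathbf e_t=\bR_t^{1/2}\bF_t/\sqrt{q_t}$ is $x_t$. The update after a zero reads
\[
\bC_t^{-1/2}\bmm_t=\mathbf u_t-H_t\mathbf e_t,
\]
so it replaces this coordinate by $\min(x_t,-1)+o(1)$. Therefore $n_t\le(r^2n_{t-1}^2+1)^{1/2}+o(1)$, and both $n_t$ and $H_t$ are bounded. Let $\bar n$ and $\bar H$ be their upper limits. From $n_t\le rn_{t-1}+H_t$ we get $\bar n\le\bar H/(1-r)$. From $x_t\ge-rn_{t-1}$ we get $\bar H\ge1-r\bar n$. Together these give $\bar H\ge1-r$.

The conditional probability of a zero at time $t$ is $\exp(-\alpha_t\sqrt{q_t}H_t)$, and $\alpha_t\sqrt{q_t}\to1$. The path therefore has probability zero. Since there are countably many finite histories, the first claim follows. For the empty history, boundedness of $H_t$ gives $\E[y_t]\ge e^{-Kt}\alpha_t/\beta_t$, with the right-hand side evaluated on the path of zeros. Along a subsequence on which $H_t\to\bar H$, we have $\log(\alpha_t/\beta_t)\sim\bar H\sqrt{q_t}$. This proves the second claim. $\square$

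\medskip

The hypotheses hold for the usual models built from a level or polynomial trend, seasonal terms and non-random regressors, when every block has a fixed discount factor below one. Indeed, a non-negative definite matrix with $d$ diagonal blocks is at most $d$ times its block diagonal part, which gives the condition on $\bR_t$ for some $\gamma<1$. Also, one coordinate of $\bG_{t:1}'\bF_t$ equals one, so $Q_t\ge\gamma^{-t}/K$. The next result shows that the constant $1-\sqrt\gamma$ cannot be increased.

\begin{prp}\label{prp:local}
In the discounted local level model,
\[
\log\E[y_t]=(1-\sqrt\gamma)\sqrt{C_0}\,\gamma^{-t/2}+O(t).
\]
\end{prp}

\pf Here $Q_t=C_0\gamma^{-t}$. We always have $q_t\le Q_t$, with equality on the path of zeros. The lower bound follows from (\ref{eq:beta}) and the inequality $\E[y_t]\ge e^{-Kt}\alpha_t/\beta_t$ above. For the upper bound, apply Lemma~\ref{lem:disc} separately to $a_t\ge1$ and $a_t<1$ to obtain
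\[
\alpha_{t+1}/\beta_{t+1}\le Ka_t/b_t+K\exp(h\sqrt{Q_{t+1}}).
\]
Since $\E[a_t/b_t]=\E[y_t]$, taking expectations and iterating completes the proof. $\square$

\section{Long-run distribution under discounting}

This section concerns the discounted local level model. We write $\PP_s$ for the law of the chain started from $s=(a,b)$. All estimates are uniform in $b\in[1,B]$. Paths will be cut at their visits to
\[
D=[1,A)\times[1,B].
\]
Since $a_t\ge g(a_{t-1})$, the chain cannot pass from $a\ge A$ to $a<1$ without visiting $D$.

\subsection{The count that ends a run of zeros}

Start from $s\in D$. Let $\sigma$ be the time of the first non-zero count, and let $J=\log a_\sigma>0$. Note that $a_t<1$ for $1\le t<\sigma$. The tail of $J$ is described by
\[
T(z)=\sum_{n\in\mathbb Z}e^{-hn}\big(1-e^{zr^n-h}\big)^+,\qquad z>0.
\]
This function is positive, locally Lipschitz and strictly decreasing. It is very nearly a power of $z$.

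\begin{lem}\label{lem:T}
The function $\chi(u)=\kappa u+\log T(e^u)$ has period $\log(1/r)$, and $\max\chi-\min\chi\le v/8$.
\end{lem}

\pf Shifting the index gives $T(z/r)=e^{-h}T(z)=r^\kappa T(z)$, which is the periodicity. On $[hr,h]$ only the terms with $n\ge0$ contribute, and each is concave and decreasing. Hence $\chi$ is concave on the corresponding period, with equal values at its ends. By periodicity, the total decrease of $\chi'$ over this period equals the upward jump of $\chi'$ at $\log h$. That jump comes from the term $n=0$ and equals $h/T(h)$. Consequently,
\[
\max\chi-\min\chi\le\frac{h\log(1/r)}{4T(h)}.
\]
By concavity of $1-e^{-x}$,
\[
T(h)\ge(1-e^{-h})\sum_{n\ge0}e^{-hn}(1-r^n)=\frac h{e^h-r}.
\]
Now use $e^h\le1/r$, $\log(1/r)\le(1/r-r)/2$ and $(1/r-r)^2=v$. $\square$

\begin{lem}\label{lem:jump}
There is a function $w\asymp1$ on $D$ such that, uniformly in $s=(a,b)\in D$, we have $\PP_s[\sigma\ge n]=w(s)e^{-hn+O(r^n)}$ and
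\[
\PP_s[J>u]\sim w(s)\,T\big(u/\sqrt{\psi'(a)}\big)\asymp u^{-\kappa}\qquad(u\to\infty).
\]
\end{lem}

\pf On $\{\sigma\ge n\}$ we have $\sqrt{q_n}=\sqrt{\psi'(a)}\,r^{-n}$. By (\ref{eq:psi}) and (\ref{eq:beta}), the conditional probability of a further zero is
\[
\exp\{-\alpha_n\log(1+1/\beta_n)\}=\exp\{-h+O(r^n)\}.
\]
The errors are summable, which gives the first formula.

Given $\sigma\ge n$, the count $y_n$ is Poisson with mean $G/\beta_n$, where $G\sim\mathrm{Gamma}(\alpha_n,1)$. As $\alpha_n\to0$, the variable $-\alpha_n\log G$ converges in law to a standard exponential variable $\mathcal E$. By (\ref{eq:beta}), $(\log a_n)^+/\sqrt{q_n}$ converges in law to $(h-\mathcal E)^+$. Hence, for each $\varepsilon>0$ and uniformly over $u/\sqrt{q_n}\ge\varepsilon$,
\begin{equation}\label{eq:term}
\PP_s[\log a_n>u\mid\sigma\ge n]=\big(1-e^{u/\sqrt{q_n}-h}\big)^++o(1)\qquad(n\to\infty).
\end{equation}
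For $u>0$ we have
\[
\PP_s[J>u]=\sum_{n\ge1}\PP_s[\sigma\ge n]\,\PP_s[\log a_n>u\mid\sigma\ge n].
\]
We compare this series with $w(s)T(u/\sqrt{\psi'(a)})$. If $\sqrt{q_n}\le u$, the conditional mean of $a_n$ is at most $Ke^{hu}$. By Markov's inequality these terms contribute $O(e^{-ru})$, and the corresponding terms of $T$ vanish. The terms with $\sqrt{q_n}\ge u/\varepsilon$ contribute $O(\varepsilon^\kappa u^{-\kappa})$ to either series. The number of remaining terms is bounded for fixed $\varepsilon$, and (\ref{eq:term}) applies to each of them. Let $u\to\infty$ and then $\varepsilon\to0$. $\square$

\subsection{Motion at large counts}

\begin{lem}\label{lem:exit}
Let $A\le M\le a\le N$ and $N\ge2M$. Start the chain from $(a,b)$, and let $\tau$ be the first time that $a_t\notin[M,N]$. Then $\E[\tau]\le KN\log^2N$ and
\[
\E[a_\tau\mid a_\tau>N]\le KN,\qquad \PP[a_\tau>N]=\frac{\log(a/M)+O(1)}{\log(N/M)}.
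\]
\end{lem}

\pf For $t\le\tau$ we have $\alpha_t\ge1$, so the conditional probability function of $y_t$ is log-concave. Hence $\E_{t-1}[y_t-j\mid y_t\ge j]\le\E_{t-1}[y_t]\le KN$ for every integer $j\ge0$. Taking the least $j$ with $\alpha_t+j>N$ proves the bound on $a_\tau$.

Up to and including time $\tau$, we have $a_t\ge1$ and $m_t=\log a_t+O(1)$. It follows that $\E[m_{t\wedge\tau}^2]\le K\log^2N$. By Lemma~\ref{lem:mart}, each step of this stopped martingale has conditional variance at least $1/(NB)$ until it stops. This bounds $\E[\tau]$. Finally, the conditional mean of $m_\tau$ is $\log N+O(1)$ on an upper exit, by Jensen's inequality. It is $\log M+O(1)$ on a lower exit, because then $g(M)\le a_\tau<M$. Optional stopping gives the exit probability. $\square$

\medskip

Letting $N\to\infty$ shows that the chain reaches $D$ from every state with $a\ge A$. Together with Proposition~\ref{prp:general}, this shows that $D$ is almost surely visited infinitely often from any initial state.

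Above $D$, the process $e^{m_t}$ resembles a squared Bessel process of dimension two. We need only its marginal law, which we obtain by the method of moments, in the manner of \citet{lamperti}.

\begin{lem}\label{lem:large}
Let $t\to\infty$, and let $n\le t$ with $n/t\to1$. Start the chain from a state $(a,b)$ that may depend on $t$.
\begin{itemize}
\item[(i)] If $t/\log^4t\le a\le t/\log t$, then $y_n/t$ converges in law to the exponential distribution with mean $v/2$.
\item[(ii)] If $a/t\to\infty$, then $\log(1+y_n)-\log a$ is bounded in probability.
\end{itemize}
\end{lem}

\pf Put $X_j=e^{m_j}$ and $v_j=1/(\beta_jb_j)$. Then $X_{j-1}=e^{\psi(\alpha_j)}/\beta_j$ and $X_j=e^{\psi(\alpha_j+y_j)}/b_j$. When $a_{j-1}\ge A$, expansion (\ref{eq:psi}) gives $\alpha_j/\beta_j=X_{j-1}+O(1)$ and
\begin{equation}\label{eq:incr}
X_j-X_{j-1}=\frac{y_j-\alpha_j/\beta_j}{b_j}+\frac{v_j}2+O(1/X_{j-1}).
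\end{equation}
The first term on the right is conditionally centered, with variance $v_jX_{j-1}+O(1)$. Its $i$th absolute moment is $O(X_{j-1}^{i/2})$, because each cumulant of $y_j$ is $O(\alpha_j)$. The binomial theorem now gives, for each integer $i\ge1$,
\begin{equation}\label{eq:mom}
\E_{j-1}[X_j^i]-X_{j-1}^i=X_{j-1}^{i-1}\big\{i^2v_j/2+O(X_{j-1}^{-1/2})\big\}.
\end{equation}

(i) Let $\zeta$ be the first time that $a_j<\sqrt t$. Induction on $i$ in (\ref{eq:mom}) shows that $\E[X_{j\wedge\zeta}^i]=O(t^i)$ for $j\le t$. The process $X_{j\wedge\zeta}$ is a submartingale. By Doob's inequality, the probability that $a_j$ exceeds $t\log t$ by time $t\wedge\zeta$ tends to zero. By Lemma~\ref{lem:exit}, so does the probability of leaving $[\sqrt t,\,t\log t]$ at its lower end. Hence $\PP[\zeta\le t]\to0$.

For $j\le\zeta$ we have $b_j=\gamma b_{j-1}+1+o(1)$. Thus $b_j=1/(1-\gamma)+O(\gamma^j)+o(1)$ and $v_j=v+O(\gamma^j)+o(1)$. Since $X_0=o(t)$ and $X_\zeta=O(\sqrt t)$, summing (\ref{eq:mom}) gives
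\[
\E[X_{j\wedge\zeta}^i]=\frac{i^2v}2\sum_{l<j}\E[X_{l\wedge\zeta}^{i-1}]+o(t^i)
\]
uniformly in $j\le t$. By induction, $\E[X_{j\wedge\zeta}^i]=i!\,(vj/2)^i+o(t^i)$. The exponential law is determined by its moments, so $X_{n-1}/t$ has the stated limit. So does $y_n/t$, since on $\{\zeta\ge n\}$ the count $y_n$ has conditional mean $X_{n-1}+O(1)$ and variance $O(X_{n-1})$.

(ii) Now let $\zeta$ be the first time that $X_j\notin[X_0/2,2X_0]$. By (\ref{eq:incr}), $\E[(X_{t\wedge\zeta}-X_0)^2]=O(t^2+tX_0)=o(X_0^2)$. Hence $\PP[\zeta\le t]\to0$. Since $X_0\asymp a$, the conditional mean and variance of $y_n$ give the claim. $\square$

\subsection{The predictive distribution}

The chain can reach a level close to $t$ in two ways. It may climb there gradually, or it may jump past that level at the end of a run of zeros. These two routes produce the two components of the predictive distribution.

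\begin{thm}\label{thm:disc}
Consider the discounted local level DGLM with any $\gamma\in(0,1)$, $m_0\in\mathbb R$ and $C_0>0$. There are equicontinuous decreasing functions $\Pi_t$ on $[1,\infty)$, with $\sup_t\Pi_t(1)<1$, such that as $t\to\infty$,
\begin{align}
\PP[y_t\le zt]&=\{1-\Pi_t(1)\}(1-e^{-2z/v})+o(1),&&z\ge0,\label{eq:bulk}\\
\PP[y_t>t^x]&=\Pi_t(x)+o(1),&&x>1.\label{eq:tail}
\end{align}
For all $x\ge1$, these functions satisfy $\Pi_t(x/r)=r^\kappa\Pi_t(x)$ and
\begin{equation}\label{eq:sandwich}
e^{-v/8}\le\frac{\Pi_t(x)}{(1-\kappa)x^{-\kappa}}\le e^{v/8}.
\end{equation}
Almost surely, the path contains arbitrarily long runs of zeros and satisfies $\limsup_t\log(1+y_t)/\log t=\infty$.
\end{thm}

\pf Take $t$ large, and set $N=t/\log^4t$ and $L=\log N\sim\log t$. Call the part of the path between successive visits to $D$ a cycle. The first visit occurs at a finite time that does not depend on $t$. Call a cycle successful if the first coordinate of the chain exceeds $N$ during it.

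By Lemma~\ref{lem:exit} with $M=A$, the probability of success given $J$ is $\min(J/L,1)+O(1/L)$. Write $c(s)=1/\sqrt{\psi'(a)}$. Since $\kappa<1$, Lemma~\ref{lem:jump} gives, uniformly in $s\in D$,
\begin{equation}\label{eq:success}
\begin{split}
\PP_s[\text{success}]&=\int_0^1\PP_s[J>uL]\,du+O(1/L)\\
&\sim w(s)\int_0^1T(c(s)uL)\,du\asymp L^{-\kappa}.
\end{split}
\end{equation}
Here the part of the integral near $u=0$ is controlled by $\PP_s[J>uL]\le K(uL)^{-\kappa}$.

Let $\Gamma_t(ds)$ be the expected number of cycles that start in $ds$, up to and including the first successful one. Let $J^*$ be the value of $J$ in that cycle. By the strong Markov property, for $x\ge1$,
\[
\int_D\PP_s[\text{success}]\,\Gamma_t(ds)=1,\qquad \PP[J^*>xL]=\int_D\PP_s[J>xL]\,\Gamma_t(ds).
\]
Therefore $\Gamma_t(D)=O(L^\kappa)$ and $\PP[J^*>xL]=\Pi_t(x)+o(1)$, where
\begin{equation}\label{eq:Pi}
\Pi_t(x)=\frac{\int_Dw(s)\,T(c(s)xL)\,\Gamma_t(ds)}{\int_Dw(s)\int_0^1T(c(s)uL)\,du\,\Gamma_t(ds)}.
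\end{equation}
Substituting $T(z)=z^{-\kappa}e^{\chi(\log z)}$ and using Lemma~\ref{lem:T} gives (\ref{eq:sandwich}) and the scaling relation. The ratio $T(z)/\int_0^1T(uz)\,du$ is continuous, periodic in $\log z$ and less than one. Hence $\sup_t\Pi_t(1)<1$. Equicontinuity follows because $\chi$ is Lipschitz.

Let $\tau$ be the time at which the first successful cycle exceeds $N$. By Lemmas~\ref{lem:jump} and~\ref{lem:exit}, a cycle stopped on exceeding $N$ has mean length $O(NL^2)$. The mean time from the first visit to $D$ until $\tau$ is thus $O(NL^{2+\kappa})=o(t)$. So $\tau/t\to0$ in probability.

We now restart the chain at $\tau$. Fix $\varepsilon>0$ and consider three events.
\begin{itemize}
\item The event $\{J^*\le L\}$ has probability $1-\Pi_t(1)+o(1)$. On it, $a_\tau$ has conditional mean at most $KN$ by Lemma~\ref{lem:exit}. Thus Lemma~\ref{lem:large}(i) applies, outside an event of vanishing probability.
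\item On $\{J^*>(1+\varepsilon)L\}$ we have $\log a_\tau=J^*$. By Lemma~\ref{lem:large}(ii), $\log(1+y_t)-J^*$ is bounded in probability there.
\item The remaining event has probability $\Pi_t(1)-\Pi_t(1+\varepsilon)+o(1)$.
\end{itemize}
Letting $t\to\infty$ and then $\varepsilon\to0$, and using equicontinuity, proves (\ref{eq:bulk}) and (\ref{eq:tail}).

For each $n$, a cycle begins with $n$ zeros with conditional probability bounded away from zero. Such runs therefore occur almost surely. Finally, fix $x>1$ and apply (\ref{eq:tail}), with exponent $2x$, to the chain restarted at any time $n$. Given $y_{1:n}$, the event $\{y_t>t^x\text{ infinitely often}\}$ has probability at least $(1-\kappa)(2x)^{-\kappa}e^{-v/8}$. By L\'evy's zero-one law, it has probability one. $\square$

\medskip

We do not determine whether $\Pi_t$ converges, since the periodic factor of $T$ need not average out in (\ref{eq:Pi}). The bound (\ref{eq:sandwich}) limits any such oscillation. For example, take $\gamma=0.75$, the value in the illustration of \citet{ia}. Then $\kappa\approx0.931$ and $0.0678<\Pi_t(1)<0.0694$. For large $t$, the predictive median is about $0.032\,t$, while the 99\% quantile lies between $t^{7.8}$ and $t^8$. Under the PGSS model, both quantiles are eventually zero.

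\section{Convergence in distribution under a fixed evolution variance}

We treat the constant variance and its correction together. Fix $W>0$ and $\lambda>0$, and consider the local level model with
\begin{equation}\label{eq:W}
W_t=\begin{cases}\lambda W&\text{if }t\ge2\text{ and }y_{t-1}=0,\\ W&\text{otherwise.}\end{cases}
\end{equation}
The usual model has $\lambda=1$. Let $\ell_t$ be the number of consecutive zeros ending at time $t$, so that $\ell_t=0$ when $y_t>0$. We study $\xi_t=m_t/\sqrt{nW}$ at times of order $n$.

\subsection{The limit process}

Set
\[
p=\frac{\sqrt\pi}{\sqrt\pi+\sqrt{2\lambda}}.
\]
Let $Z$ be the skew Brownian motion from zero whose excursions are independently negative with probability $p$ \citep{hs}. Let $\Lambda_s$ be the age of the current excursion if $Z_s<0$, and let $\Lambda_s=0$ otherwise. Define
\[
\Xi_s=Z_s^+-\sqrt{\lambda\Lambda_s}.
\]
On the negative half-line, this process moves like a multiple of Az\'ema's martingale \citep{ay}.

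By Brownian excursion theory \citep[Chapter~XII]{ry}, $\Xi$ is a strong Markov process with the following behavior.
\begin{itemize}
\item From $x>0$, it moves as a Brownian motion until it hits zero.
\item From $x<0$, it follows $-\sqrt{x^2+\lambda s}$ until it jumps to zero. The probability of no jump by time $s$ is $|x|/\sqrt{x^2+\lambda s}$, because the tail of the excursion length is proportional to $s^{-1/2}$.
\item From zero, $\Xi_s/\sqrt s$ is half-normal with probability $1-p$. Otherwise it equals $-\sqrt{\lambda U}$, where $U$ has the arcsine law on $(0,1)$.
\end{itemize}
Let $P_s(x,\cdot)$ be its transition kernel. Since $\E\sqrt U=2/\pi$ and $(1-p)\sqrt{2/\pi}=2p\sqrt\lambda/\pi$, the law $P_s(0,\cdot)$ has mean zero. The process stopped at zero is a martingale, so $P_s(x,\cdot)$ has mean $x$ for every $x$.

For $\varphi\in C_c^\infty(\mathbb R\setminus\{0\})$, define
\[
\mathcal A\varphi(x)=\tfrac12\varphi''(x)\quad(x\ge0),\qquad \mathcal A\varphi(x)=\frac\lambda2\Big\{\frac{\varphi'(x)}x-\frac{\varphi(x)}{x^2}\Big\}\quad(x<0).
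\]
By Dynkin's formula, $\mu_s=P_s(x,\cdot)$ satisfies
\begin{equation}\label{eq:forward}
\mu_s(\varphi)=\varphi(x)+\int_0^s\mu_{s'}(\mathcal A\varphi)\,ds'\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R\setminus\{0\}).
\end{equation}
These test functions do not see what happens at zero. The next lemma shows that the mean supplies the missing boundary condition. This is why the limit does not depend on the behavior of the filter at small counts.

\begin{lem}\label{lem:unique}
Let $(\mu_s)_{s\ge0}$ be a weakly continuous family of probability measures with mean $x$ and second moment $O(1+s)$. Suppose that (\ref{eq:forward}) holds and that $\mu_s(\{0\})=0$ for almost every $s$. Then $\mu_s=P_s(x,\cdot)$ for all $s$.
\end{lem}

\pf The family $P_s(x,\cdot)$ has all these properties. For $u>0$, let $\nu=\int_0^\infty e^{-us}\{\mu_s-P_s(x,\cdot)\}\,ds$. This finite signed measure has total mass zero, first moment zero and no atom at zero. It satisfies $\nu(u\varphi-\mathcal A\varphi)=0$. In the sense of distributions, this says that $\nu''=2u\nu$ on $(0,\infty)$. On $(-\infty,0)$, writing $\varphi(z)=z\phi(z)$ shows that $\lambda\nu'=-2uz\,\nu$. Since $\nu$ is finite, its density is $c_1e^{-z\sqrt{2u}}$ for $z>0$ and $c_2e^{-uz^2/\lambda}$ for $z<0$. Zero mass makes $c_2$ a negative multiple of $c_1$, and zero first moment makes it a positive multiple. Hence $\nu=0$, and uniqueness of Laplace transforms completes the proof. $\square$

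\subsection{One-step estimates}

\begin{lem}\label{lem:bounds}
Under (\ref{eq:W}), the following hold uniformly over all histories and all $t\ge1$.
\begin{itemize}
\item[(i)] We have $C_t=\lambda W\ell_t+O(1)$. Up to errors $O(\log(1+t))$, we have $m_t^+=\log(1+y_t)$ and $m_t^-=\sqrt{\lambda W\ell_t}$.
\item[(ii)] We have $\V_{t-1}[m_t]\le K$ and $\E_{t-1}[\exp(m_t-m_{t-1}^+)]\le K$.
\item[(iii)] Fix $\varepsilon,S>0$. Then $\alpha_t\beta_t\to2/(\lambda W)$ as $n\to\infty$, uniformly over $t\le Sn$ and $\ell_{t-1}\ge\varepsilon n$.
\end{itemize}
\end{lem}

\pf (i) A non-zero count gives $C_t\le\psi'(1)$, and a zero gives $C_t=C_{t-1}+W_t$. This proves the first claim. Since $q_t\ge\min(1,\lambda)W$, the shapes $\alpha_t$ are bounded by a constant $\bar\alpha$. Since $\beta_t<b_{t-1}$, we have $1\le b_t\le b_0+t$. By (\ref{eq:local}) and (\ref{eq:global}),
\[
m_t=\log(1+y_t)-\sqrt{\lambda W\ell_t}+O(\log(1+t)).
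\]
At most one of $y_t$ and $\ell_t$ is non-zero, so the other claims follow.

(ii) Put $z_t=\alpha_t\beta_t$. For $a>0$, define $\tilde a<a$ by $\psi'(\tilde a)=\psi'(a)+\lambda W$, and let $\rho(a)=(\tilde a/a)e^{\psi(\tilde a)-\psi(a)}\in(0,1)$. As $a\to0$, the mean value theorem and (\ref{eq:psi}) give $a-\tilde a\sim\lambda Wa^3/2$, and hence $1-\rho(a)\sim\lambda Wa/2$. If $y_t=0$, then
\begin{equation}\label{eq:z}
z_{t+1}=\rho(\alpha_t)(z_t+\alpha_t)=\rho(\alpha_t)z_t+\{1-\rho(\alpha_t)\}\bar z(\alpha_t),
\end{equation}
where $\bar z(a)=a\rho(a)/\{1-\rho(a)\}$. This function is positive and continuous, and it tends to $2/(\lambda W)$ at zero. It is therefore bounded away from zero on $(0,\bar\alpha]$.

If $t=1$ or $y_{t-1}>0$, then $q_t\le K$, $\alpha_t\asymp1$ and $\alpha_t/\beta_t\le Ke^{m_{t-1}}$. Otherwise, let $j$ be the time of the first zero in the current run. Then $\alpha_j\asymp1$, so $z_{j+1}\ge\alpha_j\rho(\alpha_j)\ge1/K$. By (\ref{eq:z}), $z_t\ge1/K$ as well. Hence both $\alpha_t/\beta_t=\alpha_t^2/z_t$ and $q_t\alpha_t/\beta_t=\alpha_t^2\psi'(\alpha_t)/z_t$ are bounded. In either case, Lemma~\ref{lem:mart} gives (ii).

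(iii) Over the second half of the run, $\alpha_j\asymp n^{-1/2}$ by (i). There $\bar z(\alpha_j)\to2/(\lambda W)$, and the product of the factors $\rho(\alpha_j)$ is at most $e^{-\sqrt n/K}$. At the middle of the run, $z_j=O(n)$. The claim follows by iterating (\ref{eq:z}). $\square$

\begin{lem}\label{lem:gen}
Fix $S>0$ and $\varphi\in C_c^\infty(\mathbb R\setminus\{0\})$. As $n\to\infty$, uniformly over all histories and all $t\le Sn$,
\[
n\,\E_{t-1}[\varphi(\xi_t)-\varphi(\xi_{t-1})]=\mathcal A\varphi(\xi_{t-1})+o(1).
\]
\end{lem}

\pf Choose $\varepsilon>0$ so that $\varphi$ vanishes on $[-2\varepsilon,2\varepsilon]$. Whenever $\xi_{t-1}\le\varepsilon$, Lemma~\ref{lem:bounds}(ii) shows that $\xi_t>2\varepsilon$ has conditional probability $o(1/n)$.

Suppose first that $|\xi_{t-1}|\le\varepsilon$. Since $\ell_t\le\ell_{t-1}+1$, Lemma~\ref{lem:bounds}(i) gives $\xi_t\ge-2\varepsilon$ for large $n$. Both sides of the claimed identity are then $o(1)$.

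Suppose next that $\xi_{t-1}>\varepsilon$. Then $y_{t-1}\to\infty$, so $q_t\to W$ and $\beta_t\to0$. Thus $y_t\to\infty$ in conditional probability, and $\V_{t-1}[m_t]=q_t-\E_{t-1}[C_t]\to W$. The increment $m_t-m_{t-1}$ is a conditional expectation of a centered log-gamma variable with shape $\alpha_t\asymp1$. Its third absolute moment is therefore bounded. Taylor's formula gives $\varphi''(\xi_{t-1})/2+o(1)$.

Finally, suppose that $\xi_{t-1}<-\varepsilon$. By Lemma~\ref{lem:bounds}(i) and (iii), $\alpha_t\sim1/|m_{t-1}|$ and $1/\beta_t\sim\lambda W\alpha_t/2$. A zero count changes $\xi$ by
\[
-\frac{\log(1+1/\beta_t)}{\sqrt{nW}}\sim\frac\lambda{2n\xi_{t-1}}.
\]
A non-zero count has probability $1-(1+1/\beta_t)^{-\alpha_t}\sim\lambda/(2n\xi_{t-1}^2)$. It gives $\xi_t\ge-2\varepsilon$, and hence $\varphi(\xi_t)=0$ outside an event of probability $o(1/n)$. The two contributions add up to $\{\mathcal A\varphi(\xi_{t-1})+o(1)\}/n$. $\square$

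\subsection{The bias and its correction}

\begin{thm}\label{thm:skew}
Consider the local level DGLM with variances (\ref{eq:W}), for any $W>0$, $\lambda>0$, $m_0\in\mathbb R$ and $C_0>0$. As $n\to\infty$,
\[
\left(\frac{\log(1+y_{\lfloor ns\rfloor})}{\sqrt{nW}},\ \frac{\ell_{\lfloor ns\rfloor}}n\right)_{s>0}\longrightarrow\ (Z_s^+,\Lambda_s)_{s>0}
\]
in finite-dimensional distributions. Moreover,
\[
\lim_{t\to\infty}\PP[y_t=0]=\frac{\sqrt\pi}{\sqrt\pi+\sqrt{2\lambda}}.
\]
The process $Z$ is a standard Brownian motion if and only if $\lambda=\pi/2$.
\end{thm}

\pf Take times $t_n=O(n)$ and any histories $y_{1:t_n}$ for which $\xi_{t_n}\to x$. We condition on these histories and let $\mu_s^n$ be the law of $\xi_{t_n+\lfloor ns\rfloor}$. We first show that $\mu_s^n\to P_s(x,\cdot)$, locally uniformly in $s$.

By Lemmas~\ref{lem:mart} and~\ref{lem:bounds}(ii), $\xi_t$ is a martingale with $\E[(\xi_t-\xi_{t'})^2]\le K|t-t'|/n$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $\mu_s^n$ converges, locally uniformly in $s$, to a weakly continuous family $\mu_s$. This family has mean $x$ and second moment at most $x^2+Ks$. By Lemma~\ref{lem:gen}, it satisfies (\ref{eq:forward}).

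It remains to exclude mass at zero. Fix $S>0$ and $\varepsilon\in(0,1)$, put $R=\varepsilon\sqrt n$, and consider the times from $t_n$ to $t_n+\lfloor Sn\rfloor$. A sojourn begins when $|m_t|\le R$. It ends when $|m_t|\ge2R$ or when this time interval ends. By Doob's upcrossing inequality for $|m_t|$, the expected number of sojourns is at most $K/\varepsilon$. Here and below, $K$ may depend on $x$ and $S$, but not on $\varepsilon$.

By Lemma~\ref{lem:bounds}(i), both $m_t^-$ and $\sqrt{C_t}$ are at most $2R+O(\log n)$ at the end of a sojourn. At that time, $m_t^+$ exceeds $2R$ by at most the largest value of $(m_j-m_{j-1}^+)^+$ during the sojourn. By Lemma~\ref{lem:bounds}(ii), this maximum has conditional second moment $O(\log^2n)$. So the final value of $m_t^2+C_t$ has conditional mean at most $KR^2$ for large $n$. Optional stopping of the second martingale in Lemma~\ref{lem:mart} now bounds the conditional mean length of a sojourn by $KR^2$. Therefore, for large $n$,
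\[
\sum_{t=t_n}^{t_n+\lfloor Sn\rfloor}\PP[\,|m_t|\le\varepsilon\sqrt n\,]\le K\varepsilon n.
\]
Letting $n\to\infty$ and then $\varepsilon\to0$ gives $\int_0^S\mu_s(\{0\})\,ds=0$. Lemma~\ref{lem:unique} identifies $\mu_s$ as $P_s(x,\cdot)$.

This convergence holds for every sequence of histories with $\xi_{t_n}\to x$, and $\xi_0\to0$. Conditioning successively at finitely many times, with Skorokhod's representation at each step, shows that $\xi_{\lfloor ns\rfloor}\to\Xi_s$ in finite-dimensional distributions. Lemma~\ref{lem:bounds}(i) converts this into the first claim. The same lemma shows that, for each $\varepsilon>0$ and large $t$, we have $y_t=0$ when $m_t<-\varepsilon\sqrt t$ and $y_t>0$ when $m_t>\varepsilon\sqrt t$. Since $\Xi_1$ has no atom at zero, $\PP[y_t=0]\to\PP[\Xi_1<0]=p$. Finally, $p=1/2$ exactly when $\lambda=\pi/2$. $\square$

\medskip

For comparison, consider model (\ref{eq:model}) itself, with i.i.d.\ innovations of mean zero and variance $W$. By Donsker's theorem, its rescaled log counts converge to the positive part of a standard Brownian motion, and $\PP[y_t=0]\to1/2$. No choice of innovation law therefore reproduces the path forecasts of the usual filter, for which $\lambda=1$ and the limit is $0.556\ldots$. With $\lambda=\pi/2$, the filter keeps its conjugate updates and has the same scaling limit as the model it approximates.

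\end{document}
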